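\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Initializing Stochastic Linear Quadratic Policy Iteration: Lower Bounds in the Real Number Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy iteration for stochastic linear quadratic control starts from a mean-square stabilizer. This paper proves lower bounds for deciding whether one exists and for finding one. The systems have one Brownian motion, the data are exact reals, and cost is measured against the dimension alone. If stabilizability can be decided with polynomially many arithmetic operations and comparisons, then the $\tau$-conjecture and the factorial hypothesis of Shub and Smale are false, and polynomial-size circuits factor almost all sufficiently unbalanced RSA moduli. This holds for single-input systems and, with several inputs, for tests that only separate decay rate $1$ from growth rate $1$. Under any of these three hardness hypotheses, semidefinite feasibility has no polynomial-time algorithm in the real number model. For finding a stabilizer, the obstruction is unconditional. With $6k+2$ states and $2k+2$ inputs, $k\ge3$, no algorithm takes a bounded number of steps, even if it solves polynomial equations of degree below $2^k$ exactly.
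\end{abstract}

\section{Introduction}

Reinforcement learning (RL) improves a controller by using the costs it produces. For the stochastic linear quadratic (SLQ) problem with state and control in the diffusion term, Li, Li, Peng and Xu \cite{LLPX} gave a policy iteration that works from local trajectories. They assume that the system is mean-square stabilizable, and their first step is to select a stabilizer. Each later iteration needs only linear algebra.

Without noise, the first step is also linear algebra. The Kalman decomposition and the Routh--Hurwitz criterion decide stabilizability, and one Lyapunov equation yields a stabilizer \cite{Armstrong}. The number of arithmetic operations is polynomial in the dimension, whatever the coefficients are.

This paper asks whether such procedures exist for It\^o systems. We work in the real number model \cite{BCSS}, in which an exact arithmetic operation or comparison costs one step. The answer is negative for constructing a stabilizer. Under hardness hypotheses from complexity theory, it is also negative for deciding existence.

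\subsection{Related Work}

Willems and Willems \cite{WW} obtained stabilizability criteria for special noise structures. Ait Rami and Zhou \cite{ARZ} characterized stabilizability by a linear matrix inequality (LMI), which leads to semidefinite programming (SDP). Recently, Jia {\em et al.} \cite{JNW} studied the best stabilizing rate, and Cao {\em et al.} \cite{CWC} constructed initial stabilizers by gradually removing a spectral shift. The iteration bound in \cite{CWC} depends on the size of the value matrices. Tsiamis {\em et al.} \cite{Tsiamis} proved sample lower bounds under additive noise. The bounds below are computational and hold when all coefficients are known.

In the real number model, Ramana \cite{Ramana} placed SDP feasibility in $\mathrm{NP}_\R\cap\mathrm{coNP}_\R$, and Porkolab and Khachiyan \cite{PK} gave an exponential algorithm. As far as we know, the existence of a polynomial algorithm has remained open. In the bit model, arithmetic circuit comparison \cite{TV} and simple stochastic games \cite{BLS} reduce to SDP. The first of these problems is trivial when arithmetic has unit cost. Tiwari \cite{Tiwari} compared sums of square roots of integers using a number of arithmetic operations polynomial in their bit length. Bajaj \cite{Bajaj} and Nie {\em et al.} \cite{NRS} studied algebraic obstructions to computing exact optimizers. These do not directly apply to stabilizers, which form an open set.

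Several of our tools are known. Shub and Smale \cite{SS} introduced their hypotheses to separate P from NP over $\mathbb C$. Lipton \cite{Lipton} connected short arithmetic programs with factoring. The facts behind Lemma \ref{lem:test}, that a decision procedure computes a multiple of an equation of its boundary and that machine constants can be eliminated, are standard \cite{BCSS,CSS,Burgisser}. We also use the pairwise independence of random subset sums \cite{IN} and von Staudt's classical idea of doing arithmetic with lines.

\subsection{Motivation}

There are two reasons to study the initialization separately.

First, the LMI in \cite{ARZ} is usually solved iteratively, at a cost that depends on the conditioning of the data. A stochastic counterpart of the Kalman and Routh--Hurwitz tests would remove this dependence. Since the problem is convex, one cannot expect to exclude such a test by an NP-hardness argument.

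Second, the direct approach of \cite{LLPX} is meant to avoid solving the Riccati equation, and any stabilizer suffices to start it. One may therefore hope that an initial gain can be found without solving a difficult nonlinear equation. We construct systems for which every stabilizer encodes an accurate solution of such an equation.

\subsection{Contribution}

The results are the following.
\begin{enumerate}[(i)]
\item We encode small solutions of quadratic systems in It\^o systems with one Brownian motion (Lemma \ref{lem:encode}). Hence a test that separates decay rate $1$ from growth rate $1$, using polynomially many arithmetic operations and comparisons, gives short programs for a general elimination problem (Theorem \ref{thm:elim}).
\item Such a test, or an exact test of the same cost for single-input systems, would refute both Shub--Smale hypotheses. It would also give polynomial-size circuits that factor almost all sufficiently unbalanced RSA moduli (Theorem \ref{thm:decision}).
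\item Unconditionally, the number of steps needed to find a stabilizer cannot be bounded in terms of the dimension. This remains true when eigenvalue problems of polynomial size are solved exactly (Theorem \ref{thm:search}).
\item Under any of the hypotheses in (ii), SDP feasibility has no polynomial-time algorithm in the real number model (Corollary \ref{cor:sdp}).
\end{enumerate}

The decision bounds are conditional, and they do not allow square roots as unit-cost operations. An unconditional version would prove $\mathrm P_\R\ne\mathrm{NP}_\R$. None of our results excludes algorithms whose cost depends on bit length or conditioning.

Section \ref{sec:main} states and proves the theorems. Section \ref{sec:impl} draws consequences for RL and SDP and gives two examples.

{\it Notation.} The vector of ones is $\one$. For symmetric matrices, $P\ge0$ and $P>0$ mean positive semidefinite and positive definite. A \emph{program} is a sequence of operations $+,-,\times$ starting from $1$ and the variables. For an integer polynomial $f$, let $\tau(f)$ be the least length of a program computing it. Then $\deg f\le2^{\tau(f)}$. A nonzero integer $z$ satisfies $|z|\le2^{2^{\tau(z)}}$ and $\tau(z)=O(1+\log|z|)$.

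\section{Lower Bounds for Initializing the Stochastic LQ Problem}\label{sec:main}

Let $W$ be a one-dimensional Brownian motion, and consider
\begin{equation}\label{system}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=x\in\R^n,\quad u\in\R^m.
\end{equation}
Controls are progressively measurable and square integrable on finite horizons.

\begin{definition}
A matrix $K$ is a \emph{stabilizer} if $u=KX$ gives $\E|X(t)|^2\to0$ for every $x$. The system is \emph{stabilizable} if it has a stabilizer. It has \emph{decay rate $1$} if some $K$ gives $\E|X(t)|^2=O(e^{-t})$ for every $x$. It has \emph{growth rate $1$} if there are $x$ and $\gamma>0$ such that $\E|X(t)|^2\ge\gamma e^t$ for all controls and all $t$.
\end{definition}

For $V(X)=X^\top PX$, It\^o's formula gives the drift
\[
\cL V(X,u)=2X^\top P(AX+Bu)+V(CX+Du).
\]
When $u=KX$, the matrix of this quadratic form is
\[
\cL_KP=(A+BK)^\top P+P(A+BK)+(C+DK)^\top P(C+DK).
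\]
We use the following known result; see \cite[Lemma 2.1]{LLPX} and \cite{ARZ}.

\begin{lemma}\label{lem:lyap}
A matrix $K$ is a stabilizer if and only if $\cL_KP<0$ for some $P>0$. In that case $\cL_K$ is invertible on symmetric matrices, and $-\cL_K^{-1}$ preserves positive semidefiniteness.
\end{lemma}

Thus a given gain can be tested with $O(n^6)$ operations once the closed-loop matrices are formed. We now specify the algorithms under consideration.

\begin{definition}
A \emph{rational algorithm} is a computation tree for each input dimension. A step either applies $+,-,\times,\div$ to inputs, constants or earlier results, or branches on the sign of such a number. The constants belong to a finite set $\Gamma\subset\R$, containing $1$ and independent of the dimension.

An algorithm of \emph{root order} $\nu$ may also take a monic polynomial of degree at most $\nu$ with computed real coefficients and obtain its roots in one step. The roots are returned as pairs of real and imaginary parts, in lexicographic order.
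\end{definition}

Every machine over $\R$ in the sense of \cite{BCSS} unfolds into a rational algorithm. Constants implicit in $O(\cdot)$ may depend on $\Gamma$.

\begin{definition}
A \emph{weak test} is a rational algorithm that accepts all systems with decay rate $1$ and rejects all systems with growth rate $1$. Its cost $T(n)$ is the largest number of steps it takes on such systems with at most $n$ states and $n$ inputs.
\end{definition}

The decision bounds rest on the following assumption.

\begin{assumption}\label{ass}
At least one of these statements holds.
\begin{enumerate}[(H1)]
\item The number of distinct integer roots of a nonzero $f\in\Z[x]$ is bounded by a polynomial in $\tau(f)$.
\item There are no nonzero integers $m_M$ such that $\tau(m_MM!)\le(\log M)^{O(1)}$ for all large $M$.
\item For no $\delta>0$ do Boolean circuits of size polynomial in $\ell$ factor $pq$, for all large $\ell$, for every prime $p\le2^{\lfloor\ell^\delta\rfloor}$ and all but $2^{\sqrt\ell}$ of the $\ell$-bit primes $q$.
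\end{enumerate}
\end{assumption}

Statements (H1) and (H2) are the $\tau$-conjecture and the factorial hypothesis of \cite{SS}. Statement (H3) is a weak form of the hardness of factoring unbalanced RSA moduli \cite{Shamir}.

Our main construction starts from the equations
\begin{equation}\label{quad}
c_i=y_i+\sum_{l\in I_i}h_l\,c_{p(l)}c_{q(l)},\qquad i=1,\dots,N.
\end{equation}
Here $I_1,\dots,I_N$ are disjoint sets with union $\{1,\dots,L\}$, the indices $p(l),q(l)$ lie in $\{1,\dots,N\}$, and $|h_l|\le1$. Put $d=2L+N+1$. The matrices
\[
G_\pm=\Big(\frac1{j+j'\pm1}\Big)_{j,j'=1}^d
\]
are Gram matrices of distinct decaying exponentials, so they are positive definite. Set
\[
\kappa=\lceil\tr G_+^{-1}+\tr G_-\rceil,\qquad \rho=\kappa d.
\]
These integers have polynomially many digits in $d$. We have $G_+\ge\kappa^{-1}I$ and $G_-\le\kappa I$, and the same bounds hold for principal submatrices.

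Given $a,b\in\R$, we define a system with $N$ blocks. Block $i$ has an output $(\xi_i,\eta_i)\in\R^2$. The $2L+2$ controls are $v_l,v_l'$ for $l\le L$, and $w,w'$. Write
\[
r_i=\eta_i-y_i\xi_i-\sum_{l\in I_i}h_lv_l'.
\]
The following $d$ vectors in $\R^2$, called signals, are sent to the indicated blocks:
\begin{equation}\label{signals}
\begin{array}{lll}
\rho^{-1}(\xi_i,v_l)&\text{to block }p(l),&l\in I_i,\ 1\le i\le N,\\
\rho(v_l,v_l')&\text{to block }q(l),&1\le l\le L,\\
\rho(0,r_i)&\text{to block }i-1,&2\le i\le N,\\
\rho(-aw,\ r_1-bw)&\text{to block }N,\\
(w,w')&\text{to block }N.
\end{array}
\end{equation}
Let $z_{i1},\dots,z_{id_i}$ be the signals sent to block $i$, and note that $d_i\ge1$. The states and the output of this block are given by
\begin{equation}\label{blocks}
dX_{ij}=-jX_{ij}\,dt+z_{ij}\,dW,\qquad(\xi_i,\eta_i)=\sum_{j=1}^{d_i}X_{ij}.
\end{equation}
This is a system \eqref{system} with $n=2d$ and $m=2L+2$. Its coefficients are affine in $y_i,h_l,a,b$ and do not involve the unknowns $c_i$.

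\begin{lemma}\label{lem:encode}
Suppose that \eqref{quad} has a real solution with $|c_i|\le\rho^{-2}$ for all $i$. Put $\theta=b-ac_N$.
\begin{enumerate}[(i)]
\item If $\theta=0$, then \eqref{blocks} has growth rate $1$.
\item If $\theta\ne0$, then \eqref{blocks} has decay rate $1$.
\item Let $K$ be any stabilizer, let $K_w,K_{w'}$ be its rows for $w,w'$, and let $Y=-(\cL_K^*)^{-1}I$, with the adjoint taken for the trace inner product. Then $K_wYK_w^\top>0$ and
\begin{equation}\label{extract}
\left|\frac{K_{w'}YK_w^\top}{K_wYK_w^\top}-c_N\right|\le\sqrt\rho\,|\theta|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $U_i$ be positive semidefinite symmetric bilinear forms on $\R^2$, and write $U_i[z]=U_i(z,z)$. Define
\[
V_\pm=\sum_i\sum_{j,j'}\frac{U_i(X_{ij},X_{ij'})}{j+j'\pm1}.
\]
Since $(j+j')/(j+j'\pm1)=1\mp1/(j+j'\pm1)$,
\[
\cL V_\pm=\pm V_\pm-\sum_iU_i[(\xi_i,\eta_i)]+\sum_i\sum_{j,j'}\frac{U_i(z_{ij},z_{ij'})}{j+j'\pm1}.
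\]
The bounds on $G_\pm$ give
\begin{align}
\cL V_+&\ge V_+-\sum_iU_i[(\xi_i,\eta_i)]+\kappa^{-1}\sum_{i,j}U_i[z_{ij}],\label{plus}\\
\cL V_-&\le-V_--\sum_iU_i[(\xi_i,\eta_i)]+\kappa\sum_{i,j}U_i[z_{ij}].\label{minus}
\end{align}

Call $\zeta_2-c_i\zeta_1$ the \emph{defect} of $(\zeta_1,\zeta_2)$ at block $i$. Put
\[
e_i=\eta_i-c_i\xi_i,\qquad\alpha_l=v_l-c_{p(l)}\xi_i\quad(l\in I_i),\qquad\beta_l=v_l'-c_{q(l)}v_l.
\]
At their receiving blocks, the five kinds of signals in \eqref{signals} have defects
\[
\rho^{-1}\alpha_l,\qquad\rho\beta_l,\qquad\rho r_i,\qquad\rho(r_1-\theta w),\qquad w'-c_Nw.
\]
Moreover, $\beta_l+c_{q(l)}\alpha_l=v_l'-c_{p(l)}c_{q(l)}\xi_i$ for $l\in I_i$. Hence \eqref{quad} gives
\begin{equation}\label{defect}
e_i=r_i+\sum_{l\in I_i}h_l\big(\beta_l+c_{q(l)}\alpha_l\big).
\end{equation}

First let $U_i[\zeta]$ be the squared defect at block $i$. Split $r_1$ as $(r_1-\theta w)+\theta w$. The right side of \eqref{defect} then has at most $2L+2\le d$ terms, so
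\[
\sum_ie_i^2\le d\Big((r_1-\theta w)^2+\sum_{i\ge2}r_i^2+\sum_l\beta_l^2+\rho^{-4}\sum_l\alpha_l^2+\theta^2w^2\Big).
\]
We have $\kappa^{-1}\rho^2\ge d$ and $\kappa^{-1}\rho^{-2}\ge d\rho^{-4}$. Therefore \eqref{plus} yields, for all states and controls,
\begin{equation}\label{lower}
\cL V_+\ge V_++\kappa^{-1}(w'-c_Nw)^2-d\theta^2w^2.
\end{equation}
If $\theta=0$, then $\E V_+(X(t))\ge e^tV_+(x)$. Since $V_+$ is nonnegative and nonzero, (i) follows.

For (iii), let $P$ be the matrix of $V_+$. Lemma \ref{lem:lyap} and the self-duality of the semidefinite cone give $Y\ge0$. Also $\tr(Y\cL_KP)=-\tr P<0$. Put $u=KX$ in \eqref{lower} and pair the resulting matrix inequality with $Y$. This gives
\[
(K_{w'}-c_NK_w)Y(K_{w'}-c_NK_w)^\top<\rho\,\theta^2K_wYK_w^\top.
\]
Thus $K_wYK_w^\top>0$, and the Cauchy--Schwarz inequality proves \eqref{extract}.

For (ii), use the linear feedback defined by
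\[
\alpha_l=\beta_l=0,\qquad w=e_1/\theta,\qquad w'=c_Nw.
\]
Then $r_i=e_i$ by \eqref{defect}. Only the signals $\rho(0,r_i)$ with $i\ge2$ can have a nonzero defect. Choose
\[
U_i[\zeta]=\zeta_1^2+\mu_i(\zeta_2-c_i\zeta_1)^2,\qquad
\mu_1=\frac{\kappa(1+\rho^2a^2)}{\theta^2},\qquad\mu_i=\kappa\rho^2\mu_{i-1}.
\]
Since $|c_i|\le\rho^{-2}$ and $2\kappa L\le\rho^2$,
\[
\kappa\sum_{i,j}U_i[z_{ij}]
\le\frac{2\kappa L}{\rho^2}\sum_i\xi_i^2+\kappa(1+\rho^2a^2)w^2+\kappa\rho^2\sum_{i\ge2}\mu_{i-1}e_i^2
\le\sum_iU_i[(\xi_i,\eta_i)].
\]
By \eqref{minus}, $\cL V_-\le-V_-$. The form $V_-$ is positive definite, which proves (ii).
\end{IEEEproof}

The next lemma turns a decision procedure into a polynomial identity.

\begin{lemma}\label{lem:test}
Let $g:\R^r\to\R^{r+1}$ be a polynomial map with integer coefficients, and let $\mathcal U\subset\R^r$ be nonempty and open. Suppose that, for each $x\in\mathcal U$, a rational algorithm answers within $T\ge1$ steps at $g(x)$ and gives the opposite answer at points arbitrarily close to $g(x)$. Then there is a nonzero integer polynomial $F$ with $F\circ g=0$ and $\tau(F)=O(T)$.
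\end{lemma}

\begin{IEEEproof}
Write $\mathbb Q(\Gamma)=\mathbb Q(\gamma)(\zeta)$, where $\gamma$ is a finite transcendence basis. After rescaling $\zeta$, its monic minimal polynomial has coefficients in $\Z[\gamma]$. The ring $\mathcal R=\Z[\gamma,\zeta]$ is then free of fixed finite rank over $\Z[\gamma]$. Each constant in $\Gamma$ is a ratio of two elements of $\mathcal R$.

Represent each number in the first $T$ levels of the tree by a numerator and a denominator, using the usual rules for fractions. We obtain finitely many polynomials over $\mathcal R$ in the inputs. Each is computed by $O(T)$ ring operations from the inputs and finitely many fixed elements of $\mathcal R$.

Suppose that no nonzero polynomial $f$ in this list satisfies $f\circ g=0$. Then there is $x\in\mathcal U$ such that all the nonzero ones are nonzero at $g(x)$. Every polynomial in the list has constant sign near $g(x)$. Hence the algorithm follows one path near $g(x)$, a contradiction.

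So $f\circ g=0$ for some nonzero $f$ in the list. Expand $f$ in the power basis of $\mathcal R$ over $\Z[\gamma]$, and choose a nonzero coordinate. It also annihilates $g$, because $g$ has integer coefficients. Each ring operation costs $O(1)$ operations on coordinates. With $\gamma$ treated as variables, this coordinate therefore has a program of length $O(T)$ and degree $2^{O(T)}$.

Finally, replace $\gamma$ by integers of size $2^{O(T)}$ that keep the coordinate nonzero. This costs $O(T)$ further operations and gives $F$.
\end{IEEEproof}

Any $r+1$ polynomials in $r$ variables satisfy an algebraic relation, whose least degree may be exponential. We now show that a fast weak test would give a short program for such a relation.

\begin{theorem}\label{thm:elim}
Suppose that there is a weak test of finite cost $T(n)$. Let $g_0,\dots,g_r\in\Z[x_1,\dots,x_r]$ be computed by one program of length $s\ge\max(r,2)$. Suppose that the Jacobian determinant of $(g_1,\dots,g_r)$ is not identically zero. Then there is a nonzero integer polynomial $F$ such that
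\[
F(g_0,\dots,g_r)=0,\qquad\tau(F)=O\big(T(14s^2)\big)+s^{O(1)}.
\]
\end{theorem}

\begin{IEEEproof}
We may assume that $g_0$ is nonconstant. The Jacobian determinant has degree at most $r2^s$, so it is nonzero at some $x^0\in\{0,\dots,r2^s\}^r$. Put $N=r+s$. Let $\omega(x)\in\R^N$ list the variables and all intermediate results of the program, numbered so that $\omega_N=g_0$. Write $\omega^0=\omega(x^0)$ and $z_j^0=g_j(x^0)$.

For $z=(z_1,\dots,z_r)$, consider the following $N$ equations in $\omega$. The first $s$ express the operations of the program. The other $r$ say that the coordinate holding $g_j$ equals $z_j$. Their Jacobian matrix $J$ at $\omega^0$ is invertible. Indeed, the first $s$ equations have a unit triangular derivative with respect to the intermediate results, in program order. Eliminating these results leaves the Jacobian of $(g_1,\dots,g_r)$.

Set
\[
\delta=\Big(1+\sum_{i,j}(J^{-1})_{ij}^2\Big)^{-1},\qquad\omega=\omega^0+\delta c.
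\]
The equations become
\[
c=\delta^{-1}J^{-1}(0,\,z-z^0)+\delta J^{-1}Q(c),
\]
where at most $s$ components of $Q$ are nonzero, and each of these is a product of two coordinates. This has the form \eqref{quad}, with $|h_l|\le1$ and $L\le Ns$.

Given one more input $z_0$, form \eqref{blocks} with $a=1$ and $b=(z_0-\omega_N^0)/\delta$. The resulting system has
\[
m\le n=2(2L+N+1)\le14s^2.
\]
Its coefficients are obtained from $(z_0,z)$ by $s^{O(1)}$ rational operations. This count includes running the program at $x^0$ and inverting $J$.

Let $x$ be close to $x^0$, and take $z_j=g_j(x)$ for $j\ge1$. Then $c=(\omega(x)-\omega^0)/\delta$ is a real solution with $|c_i|\le\rho^{-2}$, and
\[
\theta=\big(z_0-g_0(x)\big)/\delta.
\]
By Lemma \ref{lem:encode}, the weak test rejects if $z_0=g_0(x)$ and accepts otherwise. Apply Lemma \ref{lem:test} to the algorithm that forms the coefficients and runs the test.
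\end{IEEEproof}

For one useful polynomial map, a much simpler system is enough if the test is exact. For distinct $a_1,\dots,a_k>0$ and a scalar control, consider
\begin{equation}\label{single}
dX_{2i-1}=X_{2i}\,dt,\qquad dX_{2i}=(a_iX_{2i-1}+2u)\,dt+u\,dW,\qquad i=1,\dots,k.
\end{equation}
Here $C=0$, the matrices $B,D$ are fixed, and only $A$ varies. The following threshold is of a known type \cite{WW,BMF}. We include its proof.

\begin{lemma}\label{lem:single}
The system \eqref{single} is stabilizable if and only if $\sum_i\sqrt{a_i}<2$.
\end{lemma}

\begin{IEEEproof}
Put $\Lambda=\operatorname{diag}(\sqrt{a_i})$ and $\xi_i^\pm=X_{2i}\pm\sqrt{a_i}X_{2i-1}$. Then
\[
d\xi^\pm=(\pm\Lambda\xi^\pm+2u\one)\,dt+u\one\,dW.
\]
The matrix $Z=\int_0^\infty e^{-\Lambda t}\one\one^\top e^{-\Lambda t}dt$ is positive definite and satisfies $\Lambda Z+Z\Lambda=\one\one^\top$. Its inverse $P$ satisfies
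\[
P\Lambda+\Lambda P=P\one\one^\top P,\qquad\one^\top P\one=2\tr\Lambda.
\]
For $V=(\xi^+)^\top P\xi^+$, it follows that
\[
\cL V=(\one^\top P\xi^++2u)^2+2(\tr\Lambda-2)u^2.
\]
If $\tr\Lambda\ge2$, then $\E V$ never decreases, so there is no stabilizer.

If $\tr\Lambda<2$, take $u=-\frac12\one^\top P\xi^+$. The identity gives $\int_0^\infty\E u^2dt<\infty$. In the coordinates $\xi^\pm$, the closed-loop drift $A_K$ is block triangular with diagonal blocks $\Lambda-\one\one^\top P=-Z\Lambda Z^{-1}$ and $-\Lambda$. It is therefore Hurwitz. By dominated convergence,
\[
\E|X(t)|^2=|e^{A_Kt}x|^2+\int_0^t|e^{A_K(t-t')}D|^2\,\E u(t')^2\,dt'\longrightarrow0.
\]
\end{IEEEproof}

We can now prove the decision lower bound.

\begin{theorem}\label{thm:decision}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}[(i)]
\item There is no weak test of polynomial cost.
\item No rational algorithm decides stabilizability of the single-input systems \eqref{single} in polynomially many steps.
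\end{enumerate}
Under (H1), any rational algorithm for the problem in (ii) takes $2^{\Omega(k)}$ steps in the worst case.
\end{theorem}

\begin{IEEEproof}
For $k\ge2$, consider
\[
g(x_2,\dots,x_k)=\big((2-x_2-\dots-x_k)^2,\ x_2^2,\dots,x_k^2\big).
\]
If (i) fails, Theorem \ref{thm:elim} gives a nonzero integer polynomial $F$ with $F\circ g=0$ and $\tau(F)=k^{O(1)}$.

Suppose instead that an algorithm decides \eqref{single} in $T_k$ steps. Let $\mathcal U$ be the open set on which $2-\sum_{i\ge2}x_i,x_2,\dots,x_k$ are positive and distinct. For $x\in\mathcal U$, Lemma \ref{lem:single} shows that the input $(a_1,\dots,a_k)=g(x)$ is rejected. It is accepted when $a_1$ is slightly decreased. Lemma \ref{lem:test} then gives such an $F$ with $\tau(F)=O(T_k+1)$.

In either case, put
\[
\Phi(x_1,\dots,x_k)=F(x_1^2,\dots,x_k^2),\qquad s=\tau(F)+k,\qquad H=2^{s+2k+2}.
\]
The polynomial $\Phi$ is nonzero, even in each variable, and has $\tau(\Phi)\le s$. It vanishes on $\sum_ix_i=2$, and hence on each of the $2^{k-1}$ hyperplanes
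\[
\ell_\sigma(x):=x_1+\sigma_2x_2+\dots+\sigma_kx_k-2=0,\qquad\sigma_i=\pm1.
\]
Each $\ell_\sigma$ is monic in $x_1$, so it divides $\Phi$ in $\Z[x]$. We show that $s=k^{O(1)}$ contradicts all three hypotheses.

\emph{Integer roots.} The product of $\Phi$ and all differences $\ell_\sigma-\ell_{\sigma'}$, $\sigma\ne\sigma'$, is nonzero and has degree at most $2^s+4^k<H$. It is therefore nonzero at some point of $\{1,\dots,H\}^k$. Fix $x_2,\dots,x_k$ at that point. Then $\Phi$ becomes a nonzero polynomial $f_k\in\Z[x_1]$ with at least $2^{k-1}$ distinct integer roots and $\tau(f_k)=O(ks)$.

Thus (H1) forces $s\ge2^{\Omega(k)}$. This also proves the last assertion of the theorem.

\emph{Factorials.} Given $M\ge2$, take $k=2\lceil\log_2M\rceil+3$. Fix an odd prime $p\le M$, and first let $x$ be uniform on $\mathbb F_p^k$. The linear parts of two different forms $\ell_\sigma$ are independent over $\mathbb F_p$. The events $\ell_\sigma(x)=0$ are therefore pairwise independent, each with probability $1/p$. By Chebyshev's inequality, the probability that none occurs is at most $p/2^{k-1}$.

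Now let $x$ be uniform on $\{1,\dots,H\}^k$. Its reduction modulo $p$ is within total variation distance $kp/H$ of uniform. By the Schwartz--Zippel lemma, $\Phi(x)=0$ has probability at most $2^s/H$. Hence the probability that $\Phi(x)$ is zero, or is not divisible by some odd prime $p\le M$, is at most
\[
\frac{M^2}{2^{k-1}}+\frac{kM^2}{H}+\frac{2^s}{H}\le\frac34.
\]
For some $x$, the integer $z=2\Phi(x)$ is thus nonzero and divisible by every prime $p\le M$. It has $\tau(z)=O(ks)$.

Each prime occurs in $M!$ with exponent at most $M\le2^k$. So $k$ squarings turn $z$ into a nonzero multiple of $M!$. If $s=k^{O(1)}$, this contradicts (H2).

\emph{Factoring.} Suppose again that $s=k^{O(1)}$, and take $M=2^{\lfloor\ell^\delta\rfloor}$. For a sufficiently small fixed $\delta>0$ and all large $\ell$, the integer $z$ above has $\tau(z)\le\sqrt\ell$. It has at most $2^{\sqrt\ell}$ prime divisors. For every prime $p\le M$ and every prime $q$ not dividing $z$,
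\[
\gcd(z\bmod pq,\ pq)=p.
\]
For $\ell$-bit $q$, a Boolean circuit of polynomial size runs the program for $z$ modulo $pq$ and computes this greatest common divisor. This contradicts (H3).
\end{IEEEproof}

We turn to the construction of a stabilizer. Assumption \ref{ass} is no longer needed, and root extraction is allowed.

\begin{theorem}\label{thm:search}
Let $k\ge3$. There are $y_0>0$ and systems $\Sigma(y,\varepsilon)$, for $0<y<y_0$ and $0<\varepsilon\le1$, with $6k+2$ states and $2k+2$ inputs, such that the following hold.
\begin{enumerate}[(i)]
\item The coefficients are affine in $(y,\varepsilon)$, and every member has decay rate $1$.
\item Suppose that an algorithm of root order $\nu<2^k$ returns a stabilizer for every member. Then, for all but countably many $y$, its number of steps tends to infinity as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
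In \eqref{quad}, take $N=L=k$ and the equations
\[
c_1=c_k^2,\qquad c_i=c_{i-1}^2\quad(2\le i<k),\qquad c_k=y+c_{k-1}^2.
\]
Let $\Sigma(y,\varepsilon)$ be \eqref{blocks} with $a=0$ and $b=\varepsilon$. Put $M=2^k$ and $y_0=\rho^{-2}-\rho^{-2M}$. For $0<y<y_0$, the polynomial
\[
f(X)=X-X^M-y
\]
has a root $c\in(0,\rho^{-2})$. Setting $c_k=c$ gives a solution of the size required in Lemma \ref{lem:encode}. Since $\theta=\varepsilon$, statement (i) follows.

Fix $y$ transcendental over $\mathbb Q(\Gamma)$, which excludes countably many values. Put $L_0=\mathbb Q(\Gamma,y)$. We use the following theorem of Hilbert \cite[Section 4.4]{Serre}. If a polynomial $\varphi$ of degree $M$ over a field $F$ of characteristic zero has simple critical points and distinct critical values, then $\varphi(X)-y$ has Galois group $S_M$ over $F(y)$.

The critical points of $X-X^M$ are the roots of $MX^{M-1}=1$. They are simple, and the critical values $(1-1/M)X$ are distinct. Hence $f$ has Galois group $S_M$ over $L_0$.

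We may assume $\nu\ge2$. Suppose that the algorithm takes at most $T$ steps along a sequence $\varepsilon\downarrow0$. Each computed number is a semialgebraic function of $\varepsilon$. Such a function has constant sign for all small $\varepsilon$, and it has a limit at $0$ if it is bounded \cite{BPR}. The algorithm therefore follows one finite path for all small $\varepsilon$.

Work in the field of germs at $0^+$ of complex-valued semialgebraic functions. Adjoin $\sqrt{-1}$ and then the computed roots, one at a time. All numbers on the path lie in the last field of a tower
\[
E_0=L_0(\varepsilon)\subset E_1\subset\dots\subset E_J,\qquad[E_j:E_{j-1}]\le\nu.
\]
Let $\bar E_j\subset\mathbb C$ be the field of limits of the bounded elements of $E_j$. Then $\bar E_0=L_0$ and
\begin{equation}\label{residue}
[\bar E_j:\bar E_{j-1}]\le\nu.
\end{equation}
Indeed, any $\nu+1$ bounded elements of $E_j$ satisfy a nontrivial linear relation over $E_{j-1}$. Divide it by a coefficient of eventually largest modulus and let $\varepsilon\downarrow0$. The result is a nontrivial relation among their limits.

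The returned stabilizer has entries in $E_J$. By Cramer's rule, the quotient in \eqref{extract} also belongs to $E_J$. Its limit is $c$, so $c\in\bar E_J$.

Choose a primitive element of $\bar E_j$ over $\bar E_{j-1}$. Inductively, let $L_j\subset\mathbb C$ be the splitting field over $L_{j-1}$ of its minimal polynomial. Then $\bar E_j\subset L_j$. By \eqref{residue}, $L_j/L_{j-1}$ is Galois of degree at most $\nu!<M!/2$.

The Galois group of $f$ over $L_j$ is therefore a normal subgroup, of index less than $M!/2$, of its group over $L_{j-1}$. Since $M\ge8$, every nontrivial normal subgroup of $S_M$ or of the alternating group $A_M$ contains $A_M$. By induction, the group over $L_J$ contains $A_M$. Thus $f$ is irreducible over $L_J$. This contradicts $f(c)=0$ with $c\in L_J$.
\end{IEEEproof}

\section{Consequences for the Implementation of RL and SDP Algorithms}\label{sec:impl}

\subsection{Implementation}

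In \cite{LLPX}, exact policy evaluation returns the solution of a Lyapunov equation, and policy improvement is a rational formula. Given the coefficients, both can be simulated with polynomially many rational operations. The same is true after replacing $A$ by $A-\alpha I$. Withholding $A$ from the learner cannot make its task easier.

Theorem \ref{thm:search} therefore applies to initialization schemes built from these operations, arithmetic, comparisons and eigenvalue problems of polynomial size. An example is the model-based first phase in \cite{CWC} with fixed tuning parameters. Its iteration bound cannot be replaced by a function of the dimensions alone. Raw trajectory moments involve matrix exponentials, and schemes that use them other than through policy evaluation are outside our model.

For the model-based approach through SDP, we obtain the following.

\begin{corollary}\label{cor:sdp}
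\begin{enumerate}[(i)]
\item Under Assumption \ref{ass}, no rational algorithm decides SDP feasibility, or even convex quadratic feasibility, in polynomially many steps. Moreover, $\mathrm P_\R\ne\mathrm{NP}_\R\cap\mathrm{coNP}_\R$.
\item Unconditionally, for $k\ge3$, no algorithm of root order less than $2^k$ finds, in a bounded number of steps, a solution of every feasible strict LMI of the form \eqref{lmi} below with $n=6k+2$ and $m=2k+2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By Lemma \ref{lem:single}, the system \eqref{single} is not stabilizable exactly when the constraints
\[
v_i^2\le a_i\quad(1\le i\le k),\qquad\sum_iv_i\ge2
\]
are feasible. Each quadratic constraint is a $2\times2$ LMI. Both answers can also be verified by guessing the nonnegative square roots of the $a_i$. Theorem \ref{thm:decision} gives (i).

By \cite{ARZ}, the system \eqref{system} is stabilizable if and only if
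\begin{equation}\label{lmi}
\begin{pmatrix}AS+SA^\top+BZ+Z^\top B^\top&CS+DZ\\(CS+DZ)^\top&-S\end{pmatrix}<0
\end{equation}
has a solution with $S$ symmetric. Any solution gives the stabilizer $K=ZS^{-1}$. Theorem \ref{thm:search} gives (ii).
\end{IEEEproof}

\subsection{Examples}

We close with two examples that can be checked by hand.

First, take \eqref{single} with $k=2$. It is stabilizable exactly when $a_1+a_2<4$ and
\[
F(a_1,a_2)=(4-a_1-a_2)^2-4a_1a_2>0.
\]
For $(a_1,a_2)=(1/4,1)$, the proof of Lemma \ref{lem:single} gives
\[
P=\begin{pmatrix}9&-12\\-12&18\end{pmatrix},\qquad K=\big(\tfrac34,\ \tfrac32,\ -3,\ -3\big).
\]
The polynomial $F$ also vanishes at $(1,9)$, far from the stabilizability boundary, because $\sqrt9-\sqrt1=2$. A polynomial that vanishes on the boundary must vanish for every choice of signs of the square roots. This is the source of the integer roots and prime divisors in Theorem \ref{thm:decision}. With unit-cost square roots, this particular family is easy.

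Second, take the family in Theorem \ref{thm:search}, for which square roots do not suffice. When $k=3$, it has $20$ states and $8$ inputs. By \eqref{extract}, one Lyapunov equation converts any stabilizer into an approximation of the small root of $c-c^8=y$, with error at most $\sqrt\rho\,\varepsilon$. When $k=13$, we have $n=80$ and $n^2=6400<2^{13}$. Thus, already for $80$ states, no bounded number of arithmetic operations, comparisons and eigenvalue problems of order at most $n^2$ finds a stabilizer for every stabilizable system. This includes the eigenvalue problems of Hamiltonian matrices and of the operators $\cL_K$.

\end{document}
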